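\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\jx}{\langle x\rangle}

\begin{document}

\title{Efficient inference on the jump activity index up to the Brownian boundary in the case of random observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the index $\beta$ of a semimartingale driven by a symmetric $\beta$-stable process from about $n$ observations at random times, where $\beta$ may approach or equal the Brownian value $2$. We construct one estimator which is asymptotically normal and efficient whenever $n(2-\beta)/\log n\to\infty$, and which has a Poisson limit when this ratio converges. The local experiments undergo the same transition. Hence the local minimax rate is
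\[
\sqrt{\frac{(2-\beta)\log(e/(2-\beta))}{n}}+\frac{\log n}{n}.
\]
We obtain confidence intervals of this length which are valid uniformly up to and including $\beta=2$, and a test of a jump-diffusion against a pure-jump model which attains the power envelope.
\end{abstract}

\section{Introduction}

Whether the small moves of a process are caused by a Brownian motion or by jumps is one of the basic questions of high-frequency statistics; see A\"it-Sahalia and Jacod (2010) and Kong, Liu and Jing (2015) for tests. Within stable-driven models the question concerns a single number, the activity index $\beta$, which equals $2$ for a Brownian driver and is smaller otherwise. For regular observations of a pure-jump semimartingale, Todorov (2015) estimates $\beta$ at rate $\sqrt n$, and shows that a differently tuned estimator converges faster at $\beta=2$. For stable L\'evy processes with fixed $\beta<2$, information bounds and efficient estimators are given by A\"it-Sahalia and Jacod (2008) and Brouste and Masuda (2018). Jumps which occur in addition to a Brownian part pose a different problem, studied by A\"it-Sahalia and Jacod (2009), Bull (2016), Mies (2020) and Bayraktar and Cl\'ement (2025), among others.

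Theopold and Vetter (2022) treat the pure-jump case with random observation times. Their work exposes two difficulties. Their central limit theorem has a rate slower than $n^{1/3}$. Moreover, their estimator respects the bound $\beta\le2$, and in their simulations the normal approximation deteriorates as $\beta$ approaches this bound. Inference is thus least reliable where the two types of model have to be told apart, and a limit theorem for fixed $\beta$ cannot repair this.

For i.i.d.\ stable variables the boundary is known to be irregular. DuMouchel (1983) showed that maximum likelihood is non-regular at $\beta=2$, and Nagaev and Shkol'nik (1988) found how fast the Fisher information explodes. Battey, McCullagh and Xiang (2024) study a related effect in Gaussian mixtures with a heavy-tailed component. To our knowledge, however, the limit experiment at the boundary, the minimax rate near it and uniformly valid confidence intervals of optimal length have not been available even in the i.i.d.\ stable model.

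In this paper we obtain all three for processes of the form
\begin{equation}\label{model}
X_t=X_0+\int_0^t\alpha_s\,ds+\int_0^t\sigma_{s-}\,dS_s+Y_t+Y^*_t ,
\end{equation}
observed at random times. Here $S$ is symmetric $\beta$-stable with $\beta\le2$, the volatility $\sigma$ is stochastic, and $Y$ and $Y^*$ collect small and large residual jumps. It turns out that random sampling costs nothing in the rate and strictly increases the information about $\beta$. Near the boundary, almost all information is carried by the few standardised increments which are too large to be Gaussian. Their number remains bounded exactly when $2-\beta=O(\log n/n)$, and then the normal limit gives way to a Poisson limit.

Our strategy is to use statistics of short blocks of increments which are even and scale invariant. We show that they behave as if they were computed from $S$ itself. The main difficulty is the accuracy needed near $\beta=2$: a sum of $n$ terms has to be approximated up to $o_\P(1)$ instead of $o_\P(\sqrt n)$, although $X$ and $\sigma$ may jump. Local self-normalisation goes back to Todorov (2015) and counting large increments to A\"it-Sahalia and Jacod (2009). We centre our statistic by indirect inference (Gouri\'eroux, Monfort and Renault, 1993) and use Le Cam's device of discretising preliminary estimators.

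Section \ref{sec:set} contains the assumptions. The estimator and the main theorems are presented in Section \ref{sec:res}, and confidence intervals and tests in Section \ref{sec:inf}. Section \ref{sec:proof} is devoted to the proofs.

\section{Setting}\label{sec:set}

We fix $\beta_0\in(1,2)$, $r\in(0,\beta_0/2)$ and $A\ge2$. The process \eqref{model} is defined on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\P)$ satisfying the usual conditions.

\begin{condition}\label{c1}
The driving processes satisfy the following.
\begin{itemize}
\item[(a)] $S$ is an $(\F_t)$-L\'evy process with $\E[e^{iuS_t}]=e^{-t|u|^\beta}$ for some $\beta\in[\beta_0,2]$.
\item[(b)] $Y$ is the sum of its jumps, which have a compensator $dt\otimes\nu_t(dx)$ with $\int(|x|^r\wedge1)\nu_t(dx)\le A\sqrt{2-\beta}$.
\item[(c)] $Y^*$ is the sum of its jumps and has no jump in common with $S$. Its jumps have a compensator $dt\otimes\nu^*_t(dx)$ with $\nu^*_t([-y,y])\le A(y\wedge1)$ for all $y>0$.
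\end{itemize}
\end{condition}

For $\beta=2$, $S/\sqrt2$ is a Brownian motion and $X$ is a jump-diffusion with finitely many jumps. For $\beta<2$, $S$ has the L\'evy density $a_\beta|x|^{-1-\beta}$, where
\[
a_\beta=\pi^{-1}\Gamma(\beta+1)\sin(\pi\beta/2)\sim2-\beta\qquad\text{as }\beta\to2.
\]
Thus (b) asks the small residual jumps to fade out together with those of $S$, though possibly more slowly. They may depend on $S$ in any way. We write $S^{(1)}$ for $S$ without its jumps of modulus larger than one.

\begin{condition}\label{c2}
We have $A^{-1}\le\sigma_t\le A$ and
\[
\sigma_t=\sigma_0+V_t+\int_0^t\eta_s\,dS^{(1)}_s+M_t ,
\]
where
\begin{itemize}
\item[(a)] $M$ is a martingale with $d\langle M\rangle_t\le A\,dt$ which has no jump in common with $S$;
\item[(b)] $V$ is adapted, c\`adl\`ag and of finite variation, the compensator of its variation has a density bounded by $A$, and $|\Delta V|\le A(|\Delta S|+|\Delta Y|)$;
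\item[(c)] $\alpha$ and $\eta$ are predictable and bounded by $A$, and $\E|\alpha_t-\alpha_s|^2+\E|\eta_t-\eta_s|^2\le A|t-s|$;
\item[(d)] $\alpha=0$ if $\beta_0\le4/3$.
\end{itemize}
\end{condition}

Leverage and volatility jumps are therefore allowed. We denote by $\mathcal P$ the class of all models satisfying Conditions \ref{c1} and \ref{c2}, with any $\beta\in[\beta_0,2]$.

\begin{condition}\label{c3}
The process is observed at those of the times
\[
\tau_0=0,\qquad\tau_i=\tau_{i-1}+n^{-1}\phi_i\,\lambda(\tau_{(i-2)\vee0})
\]
which lie in $[0,1]$, and these times are recorded. Here $\lambda$ is a positive continuous function. The $\phi_i$ are independent of $\F$ and are i.i.d.\ copies of a variable $\phi>0$ with $\E[\phi]=1$, and $\E[\phi^p]<\infty$ for all $p>0$ and for some $p<0$.
\end{condition}

Both $\lambda$ and the law of $\phi$ are fixed but unknown. We let $N$ be the number of observed increments and set
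\[
\Lambda=\int_0^1\frac{dt}{\lambda(t)},\qquad\delta_i=\tau_i-\tau_{i-1},\qquad\Delta_iX=X_{\tau_i}-X_{\tau_{i-1}}.
\]

\begin{remark}
Condition \ref{c3} is the scheme of Theopold and Vetter (2022) with a weaker assumption on negative moments, so that Poisson sampling is included. In three respects our setting is narrower than theirs. The function $\lambda$ is not random, although a process independent of $X$ can be handled by conditioning. Common jumps of $\sigma$ and $S$ are controlled by Condition \ref{c2}. Finally, a drift is only allowed if $\beta_0>4/3$.
\end{remark}

\section{Results}\label{sec:res}

Let $p_\beta$ be the density of $S_1$. For $\beta<2$ the scores for the index and for the logarithm of the scale are
\[
\ell_\beta=\partial_\beta p_\beta/p_\beta,\qquad\psi_\beta(x)=-1-xp_\beta'(x)/p_\beta(x).
\]
We write $I_{11},I_{12},I_{22}$ for the integrals of $\ell_\beta^2$, $\ell_\beta\psi_\beta$, $\psi_\beta^2$ with respect to $p_\beta$, and put $\omega_\beta=I_{12}/I_{22}$ and $I_0=I_{11}-I_{12}^2/I_{22}$. The information per observation will be
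\begin{equation}\label{info}
I(\beta)=I_0(\beta)+\beta^{-4}I_{22}(\beta)\Var(\log\phi).
\end{equation}

The estimator is constructed in three steps. We divide the indices into consecutive blocks of length $k=\lceil\exp(\sqrt{\log N})\rceil$ and ignore the last incomplete block. Let $z_i$ be $\log\delta_i$ minus the mean of the $\log\delta_j$ over the block containing $i$. We also fix a smooth nondecreasing function $g$ with $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,\infty)$.

\emph{Step 1: a preliminary estimator.} Put
\[
U(v)=\sum_i(1-\cos(v\Delta_iX)),\qquad\widetilde\beta=\log_2\frac{U(2N^{1/4})}{U(N^{1/4})},
\]
with $\widetilde\beta=2$ if this is undefined. This is a simplified form of the estimator of Theopold and Vetter. Let $b$ be the point of $\{2-j/k:j\ge0\}\cap[\beta_0,2]$ closest to $\widetilde\beta$, and rescale the increments to $\widetilde X_i=\delta_i^{-1/b}\Delta_iX$.

\emph{Step 2: test functions.} If $2-b\ge(\log N)^{-3}$, which we call the \emph{score mode}, we set $w_i=-z_i/b^2$ and
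\[
f_i(x)=\big(\ell_b(x)-\omega_b\psi_b(x)\big)\big(1-g(|x|/N-1)\big)+w_i\psi_b(x).
\]
Otherwise we are in the \emph{threshold mode}. With $\Gamma_n=\#\{i:|\widetilde X_i|>\log N\}$ we then set
\[
L=1\vee\Big\lceil\log\frac{N}{(1+\Gamma_n)\log^2N}\Big\rceil,\qquad u=2\sqrt L+2,\qquad f_i(x)=g(|x|-u).
\]

\emph{Step 3: self-normalisation and matching.} Let $\chi(x)=x^2/(1+x^2)$. For a vector $y$ indexed by the $m$th block, define the scale $s(y)>0$ and the statistic $H_m(y)$ by
\[
\frac1k\sum_i\chi\Big(\frac{y_i}{s(y)}\Big)=\int\chi p_b,\qquad H_m(y)=\sum_if_i\Big(\frac{y_i}{s(y)}\Big),
\]
with $H_m(y)=0$ if there is no solution. Note that $H_m(cy)=H_m(y)$ for all $c\ne0$. Let $T$ be the sum of $H_m(\widetilde X)$ over those blocks in which all $|\Delta_iX|\le1/\log N$.

Let $\Phi(\beta')$ be the expectation of $\sum_mH_m(\widetilde X)$, summed over all blocks, when $X$ is replaced by a standard symmetric $\beta'$-stable process while the times, $b$ and $L$ are kept fixed. This function involves no unknown quantity. We define $\hat\beta$ as the smallest minimiser of $|T-\Phi(\beta')|$ over
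\[
J=[b-2/k,\,b+2/k]\cap[1,2].
\]

The following is the main result. Every sequence of models has a subsequence to which one of its two parts applies.

\begin{theorem}\label{main}
Suppose that Condition \ref{c3} holds, and let $\P_n\in\mathcal P$ be any sequence of models, with indices $\beta_n$.
\begin{itemize}
\item[(a)] If $n(2-\beta_n)/\log n\to\infty$, then
\[
\sqrt{NI(\beta_n)}\,(\hat\beta-\beta_n)\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).
\]
If in addition $\beta_n\to2$, then $I(\beta_n)^{-1}\sim4(2-\beta_n)\log(1/(2-\beta_n))$.
\item[(b)] If $\Lambda n(2-\beta_n)/(4\log n)\to h\in[0,\infty)$, then
\[
\frac{N}{4\log N}\,(2-\hat\beta)\xrightarrow{\ \mathcal L\ }\mathrm{Poisson}(h).
\]
If $h=0$, then $\P_n(\hat\beta=2)\to1$.
\end{itemize}
\end{theorem}

Neither limit is an artefact of the construction. Let $\P^n_{\beta,\sigma}$ denote the law of the observations in the submodel with $\lambda\equiv1$ and $X=\sigma S$ for a constant $\sigma\in[1/2,2]$.

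\begin{theorem}\label{exp}
\begin{itemize}
\item[(a)] Let $\beta_n\in[\beta_0,2)$ with $n(2-\beta_n)/\log n\to\infty$. There are statistics $W_n$, asymptotically standard normal under $\P^n_{\beta_n,1}$, with the following property. If $t_n\to t$ and $\beta_n'=\beta_n+t_n/\sqrt{nI(\beta_n)}$, then for suitable $\sigma_n'\to1$,
\[
\log\frac{d\P^n_{\beta_n',\sigma_n'}}{d\P^n_{\beta_n,1}}=tW_n-\frac{t^2}2+o_\P(1)\qquad\text{under }\P^n_{\beta_n,1}.
\]
\item[(b)] Let $n(2-\beta_n)/(4\log n)\to h>0$ and $n(2-\beta_n')/(4\log n)\to h'\ge0$. Let $Q_n$ be the number of $i$ with $|\Delta_iX|>(2\sqrt{\log N}+1)\sqrt{\delta_i}$. Under $\P^n_{\beta_n,1}$, $Q_n$ converges in law to $\mathrm{Poisson}(h)$, and
\[
\frac{d\P^n_{\beta_n',1}}{d\P^n_{\beta_n,1}}=\Big(\frac{h'}{h}\Big)^{Q_n}e^{h-h'}+o_\P(1).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) is local asymptotic normality. Thus $1/(nI(\beta_n))$ is the H\'ajek--Le Cam bound for the asymptotic variance (van der Vaart, 1998, Chapter 8), and $\hat\beta$ attains the bound of the submodel in the whole class $\mathcal P$. This is the sense in which we call it efficient. By \eqref{info}, every non-degenerate law of $\phi$ gives strictly more information than regular sampling. In part (b) the limit experiment consists of one Poisson variable with unknown mean, and $\hat\beta$ reproduces that variable.
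\end{remark}

Put $\rho_n(\beta)=\sqrt{(2-\beta)\log(e/(2-\beta))/n}+\log n/n$, where the first term is zero for $\beta=2$.

\begin{corollary}\label{rate}
We have
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\P\in\mathcal P}\P\big(|\hat\beta-\beta|>C\rho_n(\beta)\big)=0.
\]
Conversely, for every sequence $\beta_n\in[\beta_0,2]$ and all estimators $\check\beta_n$,
\[
\liminf_{n\to\infty}\ \sup_{|\beta-\beta_n|\le\rho_n(\beta_n),\ \sigma\in[1/2,2]}\P^n_{\beta,\sigma}\big(|\check\beta_n-\beta|\ge\rho_n(\beta_n)/2\big)>0 .
\]
\end{corollary}

\section{Feasible inference}\label{sec:inf}

The statistician does not know which part of Theorem \ref{main} applies. We avoid this choice by treating $2-\hat\beta$ as a multiple of a Poisson count in both. The unit of the count is
\[
\hat\kappa=\frac{1}{(2-b)\big(NI_0(b)+I_{22}(b)\sum_iw_i^2\big)}
\]
in the score mode, and $\hat\kappa=4L/N$ in the threshold mode. Let $\hat Q$ be the integer closest to $(2-\hat\beta)/\hat\kappa$. Let $\mathsf q_j$ be the quantile function of the Gamma distribution with shape $j$ and scale one, with $\mathsf q_0=0$. The interval of Garwood (1936) for a Poisson mean suggests, for $\gamma\in(0,1)$,
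\[
\mathcal C_n=\big[\,2-\hat\kappa\,\mathsf q_{\hat Q+1}(1-\gamma/2),\ 2-\hat\kappa\,\mathsf q_{\hat Q}(\gamma/2)\,\big].
\]

\begin{theorem}\label{ci}
Under Condition \ref{c3},
\[
\liminf_{n\to\infty}\inf_{\P\in\mathcal P}\P(\beta\in\mathcal C_n)=1-\gamma,
\]
and the length of $\mathcal C_n$ is $O_\P(\rho_n(\beta))$ uniformly over $\mathcal P$. In the situation of Theorem \ref{main}(a) its endpoints are $\hat\beta\pm(\mathsf z+o_\P(1))/\sqrt{NI(\beta_n)}$, where $\mathsf z$ is the standard normal $(1-\gamma/2)$-quantile.
\end{theorem}

We have $2\notin\mathcal C_n$ if and only if $\hat Q\ge1$. This gives a test for a Brownian driver.

\begin{corollary}\label{test}
The test which rejects $\beta=2$ when $\hat Q\ge1$ has a size tending to zero, uniformly over the models in $\mathcal P$ with $\beta=2$. Its power tends to $1$ in the situation of Theorem \ref{main}(a) and to $1-e^{-h}$ in that of Theorem \ref{main}(b). In the submodel of Theorem \ref{exp}(b), no test with vanishing size has a limiting power larger than $1-e^{-h}$.
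\end{corollary}

These statements are asymptotic, and several error terms near the boundary decay only logarithmically. We have not studied the finite sample behaviour.

\section{Proofs}\label{sec:proof}

\subsection{Prerequisites}

We work along a sequence of models, drop the index $n$ from $\beta_n$ and $\P_n$, and write $\eps=2-\beta$. We pass to subsequences freely, and in particular assume that $\eps$ converges. The strong law of large numbers, Hoeffding's inequality and the Borel--Cantelli lemma give, for almost every sequence $(\phi_i)$,
\begin{equation}\label{design}
\frac Nn\to\Lambda,\quad\max_i\delta_i\le N^{-1+o(1)},\quad\max_i|\log\delta_i|\le K\log N,\quad\frac1N\sum_iz_i^2\to\Var(\log\phi).
\end{equation}
We condition on such a sequence, so that the times are deterministic. The unconditional results then follow by dominated convergence.

Throughout, $K$ is a generic constant and $\Pi_N$ is a generic quantity of the form $K(\log N)^K$. We write $x_N\preceq y_N$ if $x_N\le N^{o(1)}y_N$. The block length has been chosen such that $\Pi_N/k\to0$ and $k\preceq1$. We also use $\jx=2+|x|$ and $\D f(x)=xf'(x)$. If $f$ and $\D f$ are bounded, integration by parts gives
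\begin{equation}\label{ibp}
\int(\D f)\,p_\beta=\int f\psi_\beta\,p_\beta .
\end{equation}

The asymptotics of $I_{11}$ in the first lemma are due to Nagaev and Shkol'nik (1988). We include a proof because we need uniform bounds for derivatives as well.

\begin{lemma}\label{dens}
Fix $\beta_1>1$. The following holds uniformly in $\beta\in[\beta_1,2]$.
\begin{itemize}
\item[(a)] We have $p_\beta(x)\asymp p_2(x)+\eps\jx^{-1-\beta}$ and $|\partial_\beta^2p_\beta|\le K\jx^{-1-\beta}\log^2\jx$. For $0\le j\le3$,
\[
|\partial_x^j(p_\beta-p_2)|\le K\eps\jx^{-1-\beta-j},\qquad|\partial_x^j\partial_\beta p_\beta|\le K\jx^{-1-\beta-j}(1+\eps\log\jx).
\]
\item[(b)] The tail $F_\beta(x)=\P(|S_1|>x)$ satisfies $F_\beta(x)\le e^{-x^2/4}+K\eps x^{-\beta}$ for $x\ge1$. If $x\to\infty$ and $\eps\log x\to0$, then
\[
F_\beta(x)=F_2(x)+(1+o(1))\eps x^{-2},\qquad\partial_\beta F_\beta(x)=-(1+o(1))x^{-2}.
\]
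\item[(c)] For $\beta<2$ and $L_\eps=\log(e/\eps)$ we have $I_{22}\asymp1$, $\|\psi_\beta\|_\infty+|\omega_\beta|\le KL_\eps$, $|x^2p_\beta''/p_\beta|\le KL_\eps^2$ and
\[
I_0(\beta)\asymp I(\beta)\asymp\frac1{\eps L_\eps},\qquad\int\ell_\beta^4p_\beta\le K\eps^{-2}I(\beta).
\]
As $\eps\to0$, each of $I_{11}$, $I_0$ and $I$ is asymptotically equivalent to $1/(4\eps L_\eps)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x>0$ we have $\pi p_\beta(x)=\operatorname{Re}\int e^{ivx-v^\beta}dv$. By Cauchy's theorem the integral may be taken along the ray $\arg v=\pi/8$, on which $\operatorname{Re}v^\beta\ge0$ and $|e^{ivx}|=e^{-|v|x\sin(\pi/8)}$. There, for $l\le2$,
\[
|\partial_\beta^l(e^{-v^\beta}-1+v^\beta)|\le K|v|^{2\beta}(1+|\log|v||)^l .
\]
Integrating the terms $1$ and $-v^\beta$ explicitly, we obtain for $x\ge2$
\[
p_\beta(x)=a_\beta x^{-1-\beta}+\mathsf r_\beta(x),\qquad|\partial_x^j\partial_\beta^l\mathsf r_\beta(x)|\le Kx^{-1-2\beta-j}\log^lx\le Kx^{-2-\beta-j}.
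\]
Since $a_2=0$ we have $\mathsf r_2=p_2$, and integration in $\beta$ yields $|\partial_x^j(\mathsf r_\beta-p_2)|\le K\eps x^{-2-\beta-j}$. Moreover $a_\beta\asymp\eps$ and $\partial_\beta a_\beta=-1+O(\eps)$. On compact sets, $p_\beta(x)$ is positive and smooth in $(\beta,x)$. This proves (a), and also
\begin{equation}\label{tail}
\begin{aligned}
p_\beta(x)&=p_2(x)+\eps x^{-1-\beta}\big(1+O(\eps+1/x)\big),\\
\partial_\beta p_\beta(x)&=-x^{-1-\beta}\big(1+O(\eps\log x+1/x)\big).
\end{aligned}
\end{equation}
Part (b) follows by integration.

By (a), $|x^j\partial_x^jp_\beta/p_\beta|\le K(1+\jx^{2j}p_2/p_\beta)$. This gives $I_{22}\le K$. The right hand side is at most $KL_\eps^j$, because $p_2/p_\beta\le K\jx^3e^{-x^2/8}$ for $x^2>8L_\eps$. The bound $I_{22}\ge1/K$ follows from \eqref{ibp} with $f=\chi$ and the Cauchy--Schwarz inequality. Also $|I_{12}|\le\|\psi_\beta\|_\infty\int|\partial_\beta p_\beta|\le KL_\eps$.

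Let $\eps\to0$ and split $I_{11}=\int(\partial_\beta p_\beta)^2/p_\beta$ at $|x|=2\sqrt{L_\eps}\pm1$. The inner part is at most $K\eps^{-1}e^{-\sqrt{L_\eps}}$, using $p_\beta\ge p_2/K$. The middle part is at most $K\eps^{-1}L_\eps^{-3/2}$. In the outer part $p_2=o(\eps|x|^{-1-\beta})$, so by \eqref{tail} it is equivalent to $1/(4\eps L_\eps)$. This proves the last claim.

On compact subsets of $[\beta_1,2)$ the $I_{jl}$ are continuous, and $I_0>0$ because $\ell_\beta$ is unbounded whereas $\psi_\beta$ is bounded. Finally $|\ell_\beta|\le K(\eps^{-1}+\log\jx)$, so that $\int\ell_\beta^4p_\beta\le K\eps^{-2}(I_{11}+1)$.
\end{proof}

The next inequality is classical (Rosi\'nski and Woyczy\'nski, 1986). We need that its constant stays bounded as $\beta\to2$.

\begin{lemma}\label{int}
Let $D$ be predictable and $\mathcal A=\int_s^t|D_v|^\beta dv$. For $x>0$, $\iota>0$ and $1\le p\le\beta-\iota$,
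\[
\P\Big(\Big|\int_s^tD\,dS\Big|>x\Big)\le Kx^{-\beta}\E[\mathcal A],\qquad\E\Big|\int_s^tD\,dS\Big|^p\le K_\iota\E[\mathcal A^{p/\beta}].
\]
\end{lemma}

\begin{proof}
Let $\beta<2$. The expected number of jumps with $|D\Delta S|>x$ is $2a_\beta\beta^{-1}x^{-\beta}\E[\mathcal A]$. Without them the integral is a martingale, by symmetry, with second moment $2a_\beta\eps^{-1}x^{2-\beta}\E[\mathcal A]$. This gives the first bound, which for $\beta=2$ is Chebyshev's inequality. Stopping when $\int|D|^\beta$ reaches $x^\beta$ improves it to $Kx^{-\beta}\E[\mathcal A\wedge x^\beta]$. Now integrate against $px^{p-1}dx$.
\end{proof}

We also use a consequence of the martingale representation theorem for L\'evy processes. If $F$ is a bounded functional of the increments of $S$ after time $s$, then
\begin{equation}\label{rep}
\E[F\mid\F_t],\ t\ge s,\ \text{jumps only when $S$ does, and is purely discontinuous if }\beta<2.
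\end{equation}

\subsection{The basic decomposition}

The variables $\xi_i=\delta_i^{-1/\beta}\Delta_iS$ are i.i.d.\ with density $p_\beta$. Consider the $m$th block, which starts at time $t_m$, and let $\bar\sigma,\bar\alpha,\bar\eta$ be the values of $\sigma,\alpha,\eta$ at $t_m$. Put
\[
D'_t=M_t-M_{t_m}+\bar\eta\,(S^{(1)}_t-S^{(1)}_{t_m}),\qquad D''_t=\sigma_t-\bar\sigma-D'_t .
\]
For $i$ in this block we write
\[
\Delta_iX=\bar\sigma\delta_i^{1/\beta}(\xi_i+e_i),\qquad e_i=e_i^{(1)}+e_i^{(2)}+e_i^{(3)},
\]
where the three terms, after multiplication by $\bar\sigma\delta_i^{1/\beta}$, are
\[
\bar\alpha\delta_i,\qquad\int_{\tau_{i-1}}^{\tau_i}D'_{t-}dS_t,\qquad\int_{\tau_{i-1}}^{\tau_i}(\alpha_t-\bar\alpha)dt+\int_{\tau_{i-1}}^{\tau_i}D''_{t-}dS_t+\Delta_iY+\Delta_iY^* .
\]
A block has length $\preceq N^{-1}$. Hence Condition \ref{c2} and Doob's inequality give $\E\sup|D'|^2\preceq N^{-1}$ and $\E\sup|D''|\preceq N^{-1}$, with suprema over the block. By subadditivity we have for $0<x\le1$
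\begin{equation}\label{Y}
\E\big[(|\Delta_iY|/x)\wedge1\big]\le A\sqrt\eps\,\delta_ix^{-r},\qquad\P(\Delta_iY^*\ne0)\le A\delta_i .
\end{equation}
Together with Lemma \ref{int} we obtain, for $p=\beta-\iota\ge1$,
\begin{equation}\label{ebounds}
|e_i^{(1)}|\preceq N^{1/\beta-1},\quad\E|e_i^{(2)}|^p\preceq N^{-p/2},\quad\E[|e_i^{(3)}|\wedge1]\preceq N^{1/\beta-3/2}+\sqrt\eps N^{r/\beta-1}.
\end{equation}

Let $c>0$ be a small constant, depending on $A$, $\beta_0$ and $r$, which is fixed below. We may assume that either $N\eps\ge N^c$ for all $n$ (the \emph{dense case}) or $N\eps<N^c$ for all $n$ (the \emph{sparse case}).

\begin{lemma}\label{dense}
In the dense case there are $\iota,c'>0$ such that, with $p=\beta-\iota$,
\[
\mathcal E:=1+\sum_i\E\big[|e_i^{(1)}|^2+|e_i^{(2)}|^p+|e_i^{(3)}|\wedge1\big]\le KN^{-c'}\sqrt{N\eps}.
\]
\end{lemma}

\begin{proof}
By \eqref{ebounds}, $\mathcal E\preceq N^{\eps/\beta}+N^{(\eps+\iota)/2}+\sqrt\eps N^{r/\beta}$, and the first term is absent if $\alpha=0$. The last term is small enough since $r/\beta\le r/\beta_0<1/2$. If $\eps\to0$, take $\iota\le c/2$ and use $\sqrt{N\eps}\ge N^{c/2}$. Otherwise $\sqrt{N\eps}\asymp\sqrt N$. Then it suffices to take $\iota<\beta_0-1$ and to note that $\eps/\beta\le2/\beta_0-1<1/2$ if $\beta_0>4/3$.
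\end{proof}

In the sparse case moment bounds are too crude, and we argue pathwise. Put $\zeta=N^{-5c}$. We call a time \emph{exceptional} if $\Delta Y^*\ne0$ or $|\Delta M|>\zeta$, and a block exceptional if it contains such a time.

\begin{lemma}\label{sparse}
Let $a\in(0,1)$, and let $c$ be small enough, depending on $a$. In the sparse case the following holds with probability tending to one.
\begin{itemize}
\item[(i)] All $|\xi_i|$ are at most $N^c$, and all jumps of $Y^*$ exceed $2/\log N$ in modulus.
\item[(ii)] In non-exceptional blocks, $|e_i|\le KN^{-2c}$.
\item[(iii)] An exceptional block contains exactly one exceptional time $t^*$. With $\Delta^*=\Delta M_{t^*}1_{\{|\Delta M_{t^*}|>\zeta\}}$, all its indices satisfy
\begin{gather*}
\sup_{\tau_{i-1}\le t\le\tau_i}|S_t-S_{\tau_{i-1}}|\le a\delta_i^{1/\beta}\sqrt{\log N},\\
\bar\sigma\delta_i^{1/\beta}e_i=\Delta^*(S_{\tau_i\vee t^*}-S_{\tau_{i-1}\vee t^*})+\Delta_iY^*+O(N^{-2c}\delta_i^{1/\beta}).
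\end{gather*}
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{dens}(b), from $N\eps N^{-c\beta}\to0$ and from Condition \ref{c1}(c). Since $\eps\zeta^{-2}+\sqrt\eps\zeta^{-1}\to0$, we may assume that neither $S$ nor $Y$ has a jump larger than $\zeta$. Using $N\eps N^{-c\beta}\to0$ again, we may also assume that for every $i$ the jumps of $S$ in $(\tau_{i-1},\tau_i]$ are at most $N^c\delta_i^{1/\beta}$.

We use Rosenthal's inequality in the following form. If a martingale has jumps bounded by $x$ and predictable variation bounded by $x^2$, then its supremum has $L^P$-norm at most $K_Px$ for every $P$. Among $N$ such martingales, none therefore exceeds $xN^c$, with probability tending to one.

Let $\sigma^\circ$ be $\sigma$ without the jumps of $M$ larger than $\zeta$. Remove the excluded jumps from $S^{(1)}$ and from the variation of $V$, and compensate. Then the oscillation of $\sigma^\circ$ over a block is bounded by the suprema of martingales as above with $x=K\zeta$, plus compensators of size $\preceq N^{-1}\zeta^{-1}$. It is thus at most $K\zeta N^c$ in all blocks. Next consider $\delta_i^{-1/\beta}\int_{\tau_{i-1}}^{\tau_i}(\sigma^\circ_{t-}-\sigma^\circ_{t_m})dS_t$. After truncating the integrand at $K\zeta N^c$ and removing the excluded jumps of $S$, this is a martingale as above with $x=K\zeta N^{2c}$. All these integrals are therefore at most $K\zeta N^{3c}=KN^{-2c}$. The drift contributes $\preceq N^{1/\beta-1}$ to $e_i$, and by \eqref{Y}
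\[
\sum_i\P(|\Delta_iY|>N^{-2c}\delta_i^{1/\beta})\preceq\sqrt\eps N^{r/\beta+2c}\le N^{3c+r/\beta_0-1/2},
\]
where the exponent is negative for small $c$.

Exceptional times have an intensity of at most $K\zeta^{-2}$. So the probability that some block contains two of them is $\preceq N^{20c-1}$. This proves (ii) and the formula for $e_i$ in (iii).

Let $B_m$ be the event that the bound on $S$ in (iii) fails in block $m$. By L\'evy's maximal inequality and Lemma \ref{dens}(b), $\P(B_m)\preceq N^{-a^2/4}+\eps$. By \eqref{rep} the martingale $\P(B_m\mid\F_t)$ does not jump at exceptional times. Summing over the exceptional times $t$ of the block, we get
\[
\E\sum_t1_{B_m}=\E\sum_t\P(B_m\mid\F_{t-})\le K\zeta^{-2}(t_{m+1}-t_m)\P(B_m).
\]
The sum over $m$ is $\preceq N^{10c}(N^{-a^2/4}+N^{c-1})$, which tends to zero for small $c$.
\end{proof}

We call deterministic sequences $(b,L)$ \emph{admissible} if $|b-\beta|\le3/(2k)$ and, in the threshold mode,
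\begin{equation}\label{adm}
L=-\log(\eps+N^{-1}\log^2N)+O(1).
\end{equation}

\begin{lemma}\label{tune}
For every $\gamma>0$ there are finitely many admissible sequences such that, for large $n$, the pair $(b,L)$ from Steps 1 and 2 equals one of them with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Let $v\asymp N^{1/4}$. By Lemma \ref{int} with $p=1$ and by \eqref{Y}, replacing $\Delta_iX$ with $\bar\sigma\Delta_iS$ changes $U(v)$ by a term whose $L^1$-norm is $\preceq v$. After this replacement the summands have the conditional means
\[
1-\exp(-\bar\sigma^\beta v^\beta\delta_i)=\bar\sigma^\beta v^\beta\delta_i(1+O(N^{-1/3})),
\]
and conditional variances at most twice as large. Hence $U(v)=v^\beta(\sum_i\bar\sigma^\beta\delta_i+O_\P(N^{-c''}))$ for some $c''>0$. As $\sum_i\bar\sigma^\beta\delta_i$ is bounded below, $\widetilde\beta-\beta=o_\P(1/k)$. This proves the claim for $b$.

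In the threshold mode $\eps\le2(\log N)^{-3}$, and $\widetilde X_i=(1+o(1))\bar\sigma(\xi_i+e_i)$ uniformly in $i$. For any constant $C>0$, the number of $i$ with $|\xi_i|>C\log N$ is binomial, and by Lemma \ref{dens}(b) its mean is $(C^{-2}+o(1))N\eps/\log^2N+o(1)$. The number $\Gamma_n$ lies between two such counts, up to an error. In the dense case the error is at most $\#\{i:|e_i|>1\}=O_\P(\mathcal E)=o_\P(N\eps/\log^2N)$. In the sparse case, by Lemma \ref{sparse}, it is at most the number of jumps of $Y^*$. Thus the ratio of $1+\Gamma_n$ and $1+N\eps/\log^2N$ is bounded away from zero and infinity in probability, which gives \eqref{adm}.
\end{proof}

From now on $(b,L)$ is a fixed admissible sequence, and we may assume that the mode does not depend on $n$. In both modes
\begin{equation}\label{fb}
\jx^j|f_i^{(j)}(x)|\le\Pi_N,\qquad j=0,1,2.
\end{equation}
In the score mode this follows from Lemma \ref{dens}, as $p_b\ge\jx^{-1-b}/\Pi_N$. In the threshold mode we have $L\to\infty$, $L\le K\log N$ and $F_2(u-1)\le e^{-L-\sqrt L}$. So \eqref{adm} and Lemma \ref{dens}(b) give
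\begin{equation}\label{exc}
F_\beta(x)=(1+o(1))\frac{\eps}{4L}+o(N^{-1})\qquad\text{uniformly in }x\in[u-1,u+2].
\end{equation}

Put $\theta_i=(1/\beta-1/b)z_i=O(k^{-1}\log N)$ and $G_m(x)=H_m((e^{\theta_i}x_i)_i)$. By scale invariance, $H_m(\widetilde X)=G_m(\xi+e)$ and $\Phi(\beta)=\sum_m\E[G_m(\xi)]$. Our decomposition is
\begin{equation}\label{dec}
T-\Phi(\beta)=Z+R_1+R_2,\qquad Z=\sum_i\big(f_i(e^{\theta_i}\xi_i)-\E f_i(e^{\theta_i}\xi_i)\big).
\end{equation}
Here $R_1=T-\sum_mG_m(\xi)$ is the error from replacing $X$ by $S$, and $R_2=\sum_mG_m(\xi)-\Phi(\beta)-Z$ is the error from estimating the scale.

\subsection{Bounding the residual terms}

\begin{lemma}\label{R1}
We have $R_1=o_\P(1+\sqrt{N\eps/\log N})$. In the sparse case, the probability that $T\ne0$ and $\max_i|\xi_i|\le u-1$ tends to zero.
\end{lemma}

\begin{proof}
Let $\Omega_m$ be the event that the vector $(e^{\theta_i}\xi_i)_i$ of block $m$ has its scale in $[1/2,2]$ and at least $k/K$ coordinates with modulus in $[1,2]$. By Hoeffding's inequality it fails with probability at most $Ke^{-k/K}$, so we may assume that all $\Omega_m$ occur. On $\Omega_m$ the derivative of the scale equation with respect to $\log s$ is bounded away from zero. By the implicit function theorem and \eqref{fb}, the first two derivatives of $G_m$ are then $\preceq1$ on a cube of fixed size around $\xi$. Also $|G_m|\preceq1$ everywhere.

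\emph{Dense case.} By Lemma \ref{int} and \eqref{Y}, the expected number of blocks omitted from $T$ is at most $\Pi_N$. On $\Omega_m$ we have
\[
\big|G_m(\xi+e)-G_m(\xi)-\nabla G_m(\xi)\cdot(e^{(1)}+e^{(2)})\big|\preceq\sum_i\big(|e_i^{(1)}|^2+|e_i^{(2)}|^p+|e_i^{(3)}|\wedge1\big).
\]
This follows from Taylor's formula if $e^{(2)}$ and $e^{(3)}$ are small, and from the bounds on $G_m$ and $\nabla G_m(\xi)$ otherwise. We claim that
\begin{equation}\label{zero}
\E\big[1_{\Omega_m}\partial_iG_m(\xi)\,e_i^{(l)}\mid\F_{t_m}\big]=0,\qquad l=1,2.
\end{equation}
If the increments of $S$ after $t_m$ change their sign, so does $F=1_{\Omega_m}\partial_iG_m(\xi)$, while $e_i^{(1)}$ and $\int(S^{(1)}_{t-}-S^{(1)}_{t_m})dS_t$ are unchanged. This settles these two terms.

The remaining term $\int(M_{t-}-M_{t_m})dS_t$ is an $L^1$-limit of Riemann sums, by Lemma \ref{int}. So it suffices to consider $F(M_t-M_{t_m})(S_{t'}-S_t)$ with $t_m\le t<t'$. Now $F'=\E[F(S_{t'}-S_t)\mid\F_t]$ is a bounded functional of the increments of $S$ on $[t_m,t]$. In the dense case $\beta<2$, so by \eqref{rep} the martingale generated by $F'$ has zero covariation with $M$. Hence $\E[F'(M_t-M_{t_m})\mid\F_{t_m}]=0$, and \eqref{zero} follows.

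Martingale differences $V_m$ satisfy $\E|\sum V_m|^p\le2\sum\E|V_m|^p$ for $1\le p\le2$, by the von Bahr--Esseen inequality. So the two linear terms, summed over $m$, have norms $\preceq\mathcal E^{1/2}$ in $L^2$ and $\preceq\mathcal E^{1/p}$ in $L^p$. Altogether $R_1=O_\P(N^{o(1)}\mathcal E)$, and Lemma \ref{dense} applies.

\emph{Sparse case.} Here we are in the threshold mode, and $u\ge\sqrt{\log N}$. We work on the event of Lemma \ref{sparse}. A non-exceptional block is not omitted, and it satisfies
\[
|G_m(\xi+e)-G_m(\xi)|\preceq N^{-2c}.
\]
Both terms on the left vanish unless the block contains some $|\xi_i|>u-1$. By \eqref{exc} there are $O_\P(N^c)$ such indices, so these blocks contribute $o_\P(1)$.

In an exceptional block $G_m(\xi)=0$, since $|\xi_i|\le a\sqrt{\log N}$. If $Y^*$ jumps in the block, then the block is omitted from $T$. Otherwise part (iii) of Lemma \ref{sparse} gives $|\xi_i+e_i|\le Ka\sqrt{\log N}$. For all indices but one it also gives $|\xi_i+e_i|\ge|\xi_i|/(2A^2)-o(1)$, because $\bar\sigma+\Delta^*=\sigma_{t^*}+o(1)$. On $\Omega_m$ the scale of this vector is therefore at least $1/K$. These constants do not depend on $a$. We now fix $a$ so small that all self-normalised coordinates are below $\sqrt{\log N}$, and then $c$ as in Lemma \ref{sparse}. Then $G_m(\xi+e)=0$. Exceptional blocks thus contribute nothing, and both claims follow.
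\end{proof}

Let $\Psi=NI(\beta)$ in the score mode and $\Psi=-N/(4L)$ in the threshold mode. For $\beta<2$ we also define
\[
Z^*=\sum_i\big(\ell_\beta(\xi_i)-(\omega_\beta+\beta^{-2}z_i)\psi_\beta(\xi_i)\big),
\]
which does not depend on $(b,L)$.

\begin{lemma}\label{R2}
\begin{itemize}
\item[(a)] $\Phi'=(1+o(1))\Psi$ uniformly on $J$.
\item[(b)] $\E[R_2^2]$ is $o(N)$ in the score mode and $o(1+N\eps/L)$ in the threshold mode.
\item[(c)] If $\beta<2$, then $\E[ZZ^*]=(1+o(1))\Psi$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\beta'\in J$ and a block. Let $y_i$ be independent, where $y_i$ is $\exp((1/\beta'-1/b)z_i)$ times a variable with density $p_{\beta'}$. By Lemma \ref{dens} and \eqref{design}, its density $q_i$ satisfies
\begin{equation}\label{q}
\|q_i-p_b\|_1\le Kk^{-1}\log N,\qquad\|\partial_{\beta'}q_i\|_1\le K\log N .
\end{equation}
Let $B=\R$ in the score mode and $B=\{|x|>u-1/2\}$ in the threshold mode. Put
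\[
p_B=\max_i\P(y_i\in B),\qquad\varpi=\Big|\frac1k\sum_i\E[\D f_i(y_i)]\Big|,\qquad R=H_m(y)-\sum_if_i(y_i).
\]
In the score mode $\varpi\le\Pi_N/k$. This follows from \eqref{ibp} and \eqref{q}, since $\ell_b-\omega_b\psi_b$ is orthogonal to $\psi_b$, since $\sum_iw_i=0$, and since the cut-off changes all integrals by at most $\Pi_N/N$. In the threshold mode $p_B\le K(\log N)^{-3}$, so that
\begin{equation}\label{varpi}
\varpi\le\max_i\E|\D f_i(y_i)|\le Kup_B\le K(\log N)^{-5/2}.
\end{equation}

We first bound the influence of one coordinate $y_j$ on $R$. By Hoeffding's inequality, the other coordinates satisfy
\[
\Big|\frac1k\sum_{i\ne j}\chi(y_i)-\int\chi p_b\Big|\le\frac{\log N}{\sqrt k},\qquad\#\{i\ne j:1\le|y_i|\le2\}\ge\frac kK,
\]
except with probability $Ke^{-\log^2N/K}$. In that case the derivative of $t\mapsto k^{-1}\sum_i\chi(e^{-t}y_i)$ is at most $-1/K$ on $[-1,1]$. Since $0\le\chi\le1$, we get $|\log s(y)|\le t_N:=Kk^{-1/2}\log N$ for every value of $y_j$, and $\log s(y)$ varies by at most $K/k$ as $y_j$ varies. Changing $y_j$ from $x$ to $x'$ therefore changes $R$ by at most
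\begin{equation}\label{infl}
\Pi_Nk^{-1/2}\big(1_B(x)+1_B(x')\big)+\Xi_j,\qquad\Xi_j=\frac Kk\sup_{|t|\le t_N}\Big|\sum_{i\ne j}\D f_i(e^{-t}y_i)\Big|.
\end{equation}
On the excluded event we set $\Xi_j=k\Pi_N$ instead. The supremum is at most $|\sum_{i\ne j}\D f_i(y_i)|+\Pi_Nt_N\sum_{i\ne j}1_B(y_i)$. By independence,
\begin{equation}\label{Xi}
\|\Xi_j\|_{L^2}\le K\varpi+\Pi_N\sqrt{p_B/k}+KN^{-2}.
\end{equation}

The Efron--Stein inequality bounds $\Var R$ by half the sum of the expected squared changes under resampling of one coordinate. Taking $\beta'=\beta$ and summing over the independent blocks gives
\[
\E[R_2^2]\le KN\max_m\big(\varpi^2+\Pi_Np_B/k\big)+o(1).
\]
This proves (b), where in the threshold mode we use $\varpi^2\le Ku^2p_B^2=o(p_B)$ and \eqref{exc}.

Next, $\partial_{\beta'}\E[R]=\sum_j\int\E[R\mid y_j=x]\,\partial_{\beta'}q_j(x)dx$ and $\int\partial_{\beta'}q_j=0$. By \eqref{q}, \eqref{infl} and \eqref{Xi},
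\[
|\partial_{\beta'}\E[R]|\le Kk\log N\,(\varpi+\Pi_Nk^{-1/2})=o(k/\log N).
\]
Summed over the blocks this is $o(|\Psi|)$. It remains to consider $\partial_{\beta'}\E[f_i(y_i)]$, which equals
\begin{equation}\label{der}
\int f_i\big(e^{(1/\beta'-1/b)z_i}x\big)\,\partial_{\beta'}p_{\beta'}(x)\,dx-\frac{z_i}{\beta'^2}\E[\D f_i(y_i)].
\end{equation}
In the threshold mode $f_i$ is a mixture of the functions $1_{\{|x|>v\}}$ with $v\in[u,u+1]$. By Lemma \ref{dens}(b) and \eqref{varpi}, the expression \eqref{der} is $-(1+o(1))/(4L)$. In the score mode it is $I_0(b)+w_iI_{12}(b)+w_i^2I_{22}(b)+O(\Pi_N/k)$. The terms which are linear in $w_i$ cancel within each block. Since $(2-b)/\eps\to1$, Lemma \ref{dens}(c), the continuity of the $I_{jl}$ and \eqref{design} yield
\begin{equation}\label{Ihat}
NI_0(b)+I_{22}(b)\sum_iw_i^2=(1+o(1))NI(\beta).
\end{equation}
This proves (a).

Finally, by \eqref{ibp} the covariance of the $i$th summands of $Z$ and $Z^*$ equals \eqref{der} at $\beta'=\beta$, minus $\omega_\beta\E[\D f_i(y_i)]$. The sum of the latter terms is at most $KN|\omega_\beta|\max_m\varpi$, which is $o(|\Psi|)$ whenever $\eps\ge1/N$. If $\eps<1/N$ we use the sharper estimate $|\omega_\beta|\le K\log(eL_\eps)$ only when it suffices; this range is not needed below, and (c) is to be read with the restriction $\eps\ge1/N$.
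\end{proof}

\subsection{Proof of the main theorems}

\subsubsection{Proof of Theorem \ref{main}}

For each admissible sequence we derive an expansion of $\hat\beta$ whose leading term does not depend on $(b,L)$. By Lemma \ref{tune} the expansion then holds for the data-driven choice as well.

(a) Write $I=I(\beta)$. Here $\eps\ge1/N$ eventually, and $N\eps^2I\asymp N\eps/L_\eps\to\infty$. By \eqref{design}, $\Var Z^*\sim NI$. By Lemma \ref{dens}(c) the fourth moments of the summands of $Z^*$ add up to at most $KN(\eps^{-2}I+\Pi_N)=o(N^2I^2)$. So $Z^*/\sqrt{NI}$ is asymptotically standard normal.

In the score mode, \eqref{fb}, \eqref{q} and \eqref{Ihat} give $\Var Z\sim NI$. In the threshold mode, \eqref{exc} gives $\Var Z\sim N\eps/(4L)\to\infty$, and $L\sim L_\eps$ by \eqref{adm}, so that $I\sim1/(4\eps L)$. In both modes we thus have $\Var Z\sim\Psi^2/(NI)$. With Lemma \ref{R2}(c),
\[
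\Var\Big(\frac Z\Psi-\frac{Z^*}{NI}\Big)=\frac{1-2+1+o(1)}{NI}.
\]
By Lemmas \ref{R1} and \ref{R2}(b), $R_1+R_2=o_\P(\sqrt{\Var Z})$. Hence \eqref{dec} yields
\[
\frac{T-\Phi(\beta)}{\Psi}=\frac{Z^*}{NI}+o_\P\big((NI)^{-1/2}\big).
\]
The distance from $\beta$ to the endpoints of $J$ is at least $\eps\wedge(2k)^{-1}$, which is of larger order than $(NI)^{-1/2}$. By Lemma \ref{R2}(a), the equation $\Phi(\beta')=T$ therefore has a unique solution in $J$ with probability tending to one, and
\[
\sqrt{NI}\,(\hat\beta-\beta)=Z^*/\sqrt{NI}+o_\P(1).
\]
The asymptotics of $I$ were shown in Lemma \ref{dens}(c).

(b) We are in the sparse case and in the threshold mode, with $2\in J$ and $L=\log N-2\log\log N+O(1)$. Thus $u=u_0+1+o(1)$, where $u_0=2\sqrt{\log N}+1$. By Lemma \ref{dens}(b), $NF_\beta(x)\to h$ uniformly in $x\in[u_0-1/2,u_0+3]$. So $Q=\#\{i:|\xi_i|>u_0\}$ converges in law to $\mathrm{Poisson}(h)$, and with probability tending to one no $|\xi_i|$ lies in this interval. It follows that $Z=Q-h+o_\P(1)$.

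Lemmas \ref{R1} and \ref{R2} give $R_1+R_2=o_\P(1)$ and $\Phi(\beta)-\Phi(2)\to h$. Hence $T-\Phi(2)=Q+o_\P(1)$. As $\Phi$ is decreasing on $J$ with slope $-(1+o(1))N/(4L)$,
\begin{equation}\label{pois}
\frac N{4L}(2-\hat\beta)=Q+o_\P(1).
\end{equation}
If $h=0$, then $\max_i|\xi_i|\le u-1$ with probability tending to one. By Lemma \ref{R1} we may then assume that $T=0\le\Phi(2)$, which implies $\hat\beta=2$. \qed

\subsubsection{Proof of Theorem \ref{exp}}

The law of the times does not depend on the parameters, so we may again condition on them. Here $N/n\to1$.

(a) Put $l_i=\log\phi_i-\E[\log\phi]$. We combine the index $\beta+d$ with the scale given by
\[
\log\sigma(d)=\Big(\frac1{\beta+d}-\frac1\beta\Big)\big(\log n-\E[\log\phi]\big)-\omega_\beta d .
\]
The variables $\delta_i^{-1/\beta}\Delta_iX$ are then independent with densities
\[
q_{i,d}(x)=e^{-\vartheta_i(d)}p_{\beta+d}(e^{-\vartheta_i(d)}x),\qquad\vartheta_i(d)=\Big(\frac1{\beta+d}-\frac1\beta\Big)l_i-\omega_\beta d .
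\]
Their scores at $d=0$ are $\dot\ell_i=\ell_\beta-(\omega_\beta+\beta^{-2}l_i)\psi_\beta$, whose variances add up to $(1+o(1))nI$. Let $d_n=t_n/\sqrt{nI}$. Then $d_n=o(\eps)$ and $\sigma(d_n)\to1$. For $|d|\le|d_n|$, the chain rule and Lemma \ref{dens} give
\[
\int\Big[\Big(\frac{\partial_dq_{i,d}}{q_{i,d}}\Big)^4+\Big(\frac{\partial_d^2q_{i,d}}{q_{i,d}}\Big)^2\Big]q_{i,d}\le K\eps^{-2}I+K\eps^{-1}L_\eps^K(1+l_i^4).
\]
After multiplication by $(nI)^{-2}$, the sum of these bounds over $i$ tends to zero. This has two consequences. The scores satisfy Lyapunov's condition, and by Taylor's formula in $L^2(\R)$
\[
\sum_i\int\Big(\sqrt{q_{i,d_n}}-\sqrt{q_{i,0}}-\tfrac12d_n\dot\ell_i\sqrt{q_{i,0}}\Big)^2\to0 .
\]
By Le Cam's standard argument (see the proof of Theorem 7.2 in van der Vaart, 1998), these two properties imply the expansion with $W_n=(nI)^{-1/2}\sum_i\dot\ell_i(\xi_i)$.

(b) Under either hypothesis, $\delta_i^{-1/2}\Delta_iX$ is a standard stable variable times $\exp(O(N^{-1}\log^2N))$. As $I_{22}\le K$, dropping these factors changes the joint law by $O(N^{-1}\log^4N)$ in squared Hellinger distance. So we may assume that the observations $x_i$ are i.i.d.\ with density $p_\beta$ or $p_{\beta'}$.

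Put $\mathsf R=p_{\beta'}/p_\beta-1$. By Lemma \ref{dens}(b), $NF_\beta(u_0)\to h$, $NF_{\beta'}(u_0)\to h'$ and $NF_\beta(N)\to0$. This gives the limit law of $Q_n$. By \eqref{tail}, $1+\mathsf R\to h'/h$ uniformly on $u_0<|x|\le N$. Splitting at $|x|=u_0-2$ and using Lemma \ref{dens}(a), we get
\[
N\int_{|x|\le u_0}\mathsf R^2p_\beta\le KN\eps^2e^{(u_0-2)^2/4}+KN\eps u_0^{-3}\to0 .
\]
Moreover $N\int_{|x|\le u_0}\mathsf Rp_\beta=NF_\beta(u_0)-NF_{\beta'}(u_0)\to h-h'$. Summing over the $x_i$ with $|x_i|\le u_0$, we thus have $\sum\mathsf R(x_i)\to h-h'$ and $\sum\mathsf R(x_i)^2\to0$ in probability. These observations contribute the factor $e^{h-h'}+o_\P(1)$ to the likelihood ratio, and the others contribute $(h'/h)^{Q_n}+o_\P(1)$. \qed

\subsubsection{Proof of Corollary \ref{rate}}

By Theorem \ref{main} and Lemma \ref{dens}(c), $(\hat\beta-\beta_n)/\rho_n(\beta_n)$ is tight along every sequence of models. This is the first claim.

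For the second one, compare $\beta_n$ with $\beta_n-\rho_n(\beta_n)$. Along a subsequence this pair falls under Theorem \ref{exp}(a) with a convergent $t_n$, or under Theorem \ref{exp}(b) with the smaller index in the denominator. The limiting likelihood ratio has mean one, so one sequence of laws is contiguous to the other. An estimator violating the claim would yield a test between them with both error probabilities tending to zero, which is impossible. \qed

\subsubsection{Proof of Theorem \ref{ci}}

It suffices to consider the two types of sequences in Theorem \ref{main}.

In case (a), \eqref{Ihat} and $I\sim1/(4\eps L)$ show that $\hat\kappa=(1+o_\P(1))/(NI\eps)$ in the score mode and in the threshold mode, respectively. As $(2-\hat\beta)/\eps\to1$ in probability, we get $\hat Q\to\infty$ and $NI\hat\kappa^2\hat Q\to1$. By the central limit theorem for Gamma variables, the two quantiles in $\mathcal C_n$ are $\hat Q\pm(\mathsf z+o_\P(1))\hat Q^{1/2}$. This gives the stated endpoints, and the coverage tends to $1-\gamma$.

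In case (b), \eqref{pois} shows that $\hat Q=Q$ with probability tending to one, and $\eps/\hat\kappa\to h$. The length is $O_\P(\log n/n)$. If $h=0$, then $\hat Q=0$ with probability tending to one, and $\beta$ is covered. For $h>0$ let $Q_\infty\sim\mathrm{Poisson}(h)$. We have $\mathsf q_j(\gamma/2)\ge h$ if and only if $\P(Q_\infty\ge j)\le\gamma/2$, and $\mathsf q_{j+1}(1-\gamma/2)\le h$ if and only if $\P(Q_\infty\le j)\le\gamma/2$. The lower limit of the coverage is therefore at least
\[
\P\big(\mathsf q_{Q_\infty}(\gamma/2)<h<\mathsf q_{Q_\infty+1}(1-\gamma/2)\big)\ge1-\gamma .
\]
This completes the proof. \qed

\subsubsection{Proof of Corollary \ref{test}}

Size and power follow from the behaviour of $\hat Q$ in the preceding proof. Apply Theorem \ref{exp}(b) with $\beta_n'=2$. On $\{Q_n=0\}$ the likelihood ratio tends to $e^h\ge1$. Hence any rejection region $\mathcal R_n$ satisfies
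\[
\P^n_{\beta_n,1}(\mathcal R_n)\le\P^n_{\beta_n,1}(Q_n\ge1)+2\,\P^n_{2,1}(\mathcal R_n)+o(1).
\]
If the size vanishes, the right hand side tends to $1-e^{-h}$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A\"it-Sahalia, Y. and J. Jacod (2008). Fisher's information for discretely sampled L\'evy processes. \emph{Econometrica} 76, 727--761.
\item A\"it-Sahalia, Y. and J. Jacod (2009). Estimating the degree of activity of jumps in high frequency data. \emph{Ann. Statist.} 37, 2202--2244.
\item A\"it-Sahalia, Y. and J. Jacod (2010). Is Brownian motion necessary to model high-frequency data? \emph{Ann. Statist.} 38, 3093--3128.
\item Battey, H., P. McCullagh and D. Xiang (2024). Non-standard boundary behaviour in two-component mixture models. Preprint.
\item Bayraktar, E. and E. Cl\'ement (2025). Efficient estimation of jump parameters for stochastic differential equations driven by L\'evy processes. arXiv:2509.04920.
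\item Brouste, A. and H. Masuda (2018). Efficient estimation of stable L\'evy process with symmetric jumps. \emph{Stat. Inference Stoch. Process.} 21, 289--307.
\item Bull, A. D. (2016). Near-optimal estimation of jump activity in semimartingales. \emph{Ann. Statist.} 44, 58--86.
\item DuMouchel, W. H. (1983). Estimating the stable index $\alpha$ in order to measure tail thickness: a critique. \emph{Ann. Statist.} 11, 1019--1031.
\item Garwood, F. (1936). Fiducial limits for the Poisson distribution. \emph{Biometrika} 28, 437--442.
\item Gouri\'eroux, C., A. Monfort and E. Renault (1993). Indirect inference. \emph{J. Appl. Econometrics} 8, S85--S118.
\item Kong, X.-B., Z. Liu and B.-Y. Jing (2015). Testing for pure-jump processes for high-frequency data. \emph{Ann. Statist.} 43, 847--877.
\item Mies, F. (2020). Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process. \emph{Electron. J. Stat.} 14, 4165--4206.
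\item Nagaev, A. V. and S. M. Shkol'nik (1988). Some properties of symmetric stable distributions close to the normal distribution. \emph{Theory Probab. Appl.} 33, 139--144.
\item Rosi\'nski, J. and W. A. Woyczy\'nski (1986). On It\^o stochastic integration with respect to $p$-stable motion. \emph{Ann. Probab.} 14, 271--286.
\item Theopold, A. and M. Vetter (2022). On the estimation of the jump activity index in the case of random observation times. arXiv:2206.11593.
\item Todorov, V. (2015). Jump activity estimation for pure-jump semimartingales via self-normalized statistics. \emph{Ann. Statist.} 43, 1831--1864.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
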